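# Counting the constraints that the thin formulation needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thin formulation for the distance-based critical node problem has an inequality for every minimal length-$k$ connector and separator of every node pair. We ask how many of these must be kept for the integer program to stay correct when at most $b$ nodes of an undirected $n$-node graph can be deleted. For fixed $b\ge2$, the worst-case number of connector inequalities per pair grows like $k^b/b!$ under hop-based distances. It equals $\binom{n-2}{b}$ under edge-weighted distances when $n\ge 2b+2$. Our main result is that it drops to $\Theta(\log n)$ when $k$ is so large that every path is short. The proof constructs a random path that avoids any given set of at most $b$ nodes that leaves the pair connected, with a probability bounded below in terms of $b$ alone. We also show that, under hop-based distances, a pair has $O(1.96^n)$ minimal length-$k$ separators for every $k$, whereas edge weights allow $\Theta(2^n/\sqrt n)$.

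*Key words:* critical node; distance constraint; integer program; formulation size; fault tolerance; minimal separator

## 1. Introduction

A formulation can list many more constraints than it needs. In the distance-based critical node problem (DCNP), one deletes at most $b$ nodes so that few node pairs remain within distance $k$. Salemi and Buchanan (2022) model it with their *thin* formulation, which has an inequality for each minimal set of nodes that keeps a pair close. On their largest instances this means tens of millions of constraints.

These inequalities guard against every deletion set, although the budget permits only small ones. For example, join nodes $i$ and $j$ through $L$ layers of two nodes each, with all edges between consecutive layers, and let $k=L+1$. The pair has $2^L$ connector inequalities. If $b=1$, two disjoint paths already decide whether it stays close. How many inequalities are needed in general?

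In this paper, we determine the order of growth for every fixed budget $b\ge2$. Table 1 summarizes the results. The counts concern correctness of the integer program; dropping inequalities may weaken its LP relaxation.

**Table 1** Worst-case counts for one node pair. The first two rows assume a fixed $b\ge2$ and $n\ge2b+2$. Their hop-based entries are maxima over all $n$, with $k\ge2$.

| | hop-based | edge-weighted, worst $k$ | $k=\infty$ |
|---|---|---|---|
| connectors needed | $\sim k^b/b!$ as $k\to\infty$ | $\binom{n-2}{b}$ | $\Theta(\log n)$ |
| nontrivial separators needed | $(k-1)^b$ | $\binom{n-2}{b}$ | $\Theta(n^b)$ |
| all minimal separators | $O(1.96^n)$ | $\Theta(2^n/\sqrt n)$ | $O(1.6181^n)$ (known) |

The case $k=\infty$ is the classical critical node problem (CNP), and it is the hardest to analyze. Its paths can be long, and the standard argument gives only $O(n^b)$. We show that $b^{O(b)}\log n$ paths suffice and that $\Omega(2^b\log n)$ can be necessary for large $n$. Our second main result is the $O(1.96^n)$ bound. The remaining entries follow from standard upper bounds and short constructions.

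**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 proves the logarithmic bound. Section 4 treats finite thresholds, where a polynomial lower bound holds for $b\ge4$ even if arbitrary linear inequalities are allowed. Section 5 counts separators, and Section 6 concludes.

## 2. Background and Related Work

### 2.1. Notation and Terminology

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and nonnegative edge weights. Distances are *hop-based* if all weights are one, and then $k$ is an integer. We write $k=\infty$ when every path has length at most $k$. Deletion costs are one and the budget $b\ge1$ is an integer. Let $[L]=\{1,\dots,L\}$.

Fix a pair $e=\{i,j\}$ with $\operatorname{dist}_G(i,j)\le k$. A *connector* is a set $C\supseteq\{i,j\}$ with $\operatorname{dist}_{G[C]}(i,j)\le k$. A *separator* is a vertex set that meets every connector. Minimality is with respect to inclusion. The minimal separators $\{i\}$ and $\{j\}$ are *trivial*. A *deletion set* is a set $D\subseteq V\setminus\{i,j\}$ with $|D|\le b$.

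### 2.2. The Thin Formulation

A binary variable $y_v$ indicates that $v$ is deleted, and a binary variable $x_e$ indicates that the pair $e$ stays within distance $k$. The constraints are $\sum_v y_v\le b$ and, for each pair $e$ within distance $k$ in $G$,

$$x_e+\sum_{v\in C}y_v\ge1\qquad\text{for each minimal connector }C,\tag{1}$$

$$x_e+\sum_{v\in S}y_v\le|S|\qquad\text{for each minimal separator }S.\tag{2}$$

Constraints (2) can be omitted when the objective coefficients are nonnegative. With $k=\infty$, constraints (1) give the CNP formulation of Di Summa et al. (2012).

**Definition 1.** A family of minimal connectors is *sufficient* if every deletion set that is disjoint from some connector is disjoint from a member of the family. Let $\kappa_b$ be the smallest size of a sufficient family. Let $\sigma_b$ be the number of nontrivial minimal separators of size at most $b$.

**Proposition 1.** *Dropping some constraints (1) and (2) leaves the binary solutions unchanged if and only if, for each pair, the remaining connectors are sufficient and all minimal separators of size at most $b$ remain.*

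*Proof.* Fix $y$ with support $D$, where $|D|\le b$. If $D$ is not a separator, the incorrect value $x_e=0$ is excluded exactly when a remaining connector is disjoint from $D$. If $D$ is a separator, the incorrect value $x_e=1$ is excluded exactly when $D$ contains a remaining separator. When $D$ is minimal, that separator must be $D$. □

### 2.3. Related Work and Tools

Sufficient families are representative families in the sense of Monien (1985). The usual bound on their size depends on the size of their members, and it comes from the following result.

**Fact 1 (Bollobás 1965).** *Suppose that $|A_t|\le a$ and $|D_t|\le b$ for $t\in[N]$, and that $A_s\cap D_t=\emptyset$ exactly when $s=t$. Then $N\le\binom{a+b}{b}$.*

The closest notion for graphs is the replacement path covering, a family of subgraphs that preserves paths of at most $k$ edges under $b$ failures. Weimann and Yuster (2013) obtain one of size $O(bk^b\log n)$ for $k\ge b$ by random deletion. Karthik and Parter (2021) and Bilò et al. (2026) prove lower bounds for these coverings, similar in spirit to our Proposition 2. With no limit on path length, this approach gives bounds polynomial in $n$.

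For *edge* failures and $k=\infty$, a logarithmic bound follows readily from cycle space sampling (see Pritchard and Thurimella 2011). Our Lemma 1 is this argument. The difficulty with vertex failures lies in vertices of high degree. Duan and Pettie (2020) handle them in connectivity oracles using a hierarchy of $O(\log n)$ low-degree forests. We borrow their use of low-degree trees, but our parameters must not depend on $n$. We rely on two further results.

**Fact 2 (Fürer and Raghavachari 1994).** *Given a connected graph $H$, one can find in polynomial time a spanning tree $T$, of maximum degree $\Delta$, and a nonempty set $X$ of vertices of $T$-degree at least $\Delta-1$, such that the components of $H-X$ and $T-X$ have the same vertex sets.*

For nonadjacent vertices $r$ and $v$, an *$r,v$-cut* is a set $S$ of other vertices whose deletion disconnects them. Its *$r$-side* is the component of $r$ after deleting $S$. A minimal cut is *important* if no cut of at most the same size has an $r$-side that strictly contains its own. Thus, the $r$-side of any cut is contained in that of an important cut of at most the same size.

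**Fact 3 (Marx 2006, Chen et al. 2009; see Cygan et al. 2015, Chapter 8).** *There are at most $4^p$ important $r,v$-cuts of size at most $p$, and they can be listed in time $4^pn^{O(1)}$.*

Finally, Fomin and Villanger (2012) prove the $O(1.6181^n)$ bound on minimal separators for $k=\infty$. Their proof uses the fact that the two sides of a separator are disjoint. For finite $k$, a separator need not disconnect the graph.

## 3. Connectors Without a Distance Threshold

In this section, $k=\infty$ and $B:=b+1$. A graph $H$ containing $i$ and $j$ *survives* $D$ if $H-D$ has an $i,j$-path. Vertices of $D$ outside $H$ are ignored. A subgraph of $H$ is a *$q$-preserver* of $H$ if it survives every set of at most $q$ vertices that $H$ survives. This relation is transitive.

**Theorem 1.** *Given an undirected graph $G$, connected vertices $i\ne j$, and $b\ge1$, one can sample an $i,j$-path $P$ in time $4^bn^{O(1)}$ such that*

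$$\Pr[\,V(P)\cap D=\emptyset\,]\ge(4b+4)^{-8b}$$

*for every deletion set $D$ that $G$ survives.*

The sampler does not know $D$. It randomly removes edges in two rounds, aiming to reduce the degrees of the vertices in $D$ first to $O(b^2)$ and then to two.

### 3.1. Two Random Steps

A *join* is an edge set in which $i$ and $j$ are exactly the vertices of odd degree. Every join contains an $i,j$-path, since each of its components has an even number of odd-degree vertices. The joins form an affine space over $\mathbb F_2$, so one can be sampled uniformly in polynomial time.

**Lemma 1.** *Suppose that $H$ survives a deletion set $D$ whose vertices have degree at most two in $H$. With probability at least $2^{-b}$, a uniformly random join has no edge incident to $D$.*

*Proof.* Each $v\in D$ has even degree in a join. If $\deg_H(v)\le1$, every join misses $v$. If $\deg_H(v)=2$, a join misses $v$ exactly when it omits one chosen edge at $v$. This gives at most $b$ affine equations. They are consistent, because an $i,j$-path of $H-D$ satisfies them. □

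For $F\subseteq E(H)$ and an integer $M\ge1$, the procedure $\mathrm{Trim}(H,F,M)$ marks each vertex independently with probability $1/(4M)$. It then removes every edge outside $F$ that has a marked end.

**Lemma 2.** *Let $T$ be a spanning tree of $H$, and let $F\subseteq E(T)$ be such that each path of $T$ has at most $h$ edges outside $F$. Suppose that $H$ survives a deletion set $D$ with $\sum_{v\in D}\deg_T(v)\le d$, and let $M\ge(d+1)(h+1)$. With probability at least $\frac12(4M)^{-b}$, the graph $\mathrm{Trim}(H,F,M)$ survives $D$ and all of its edges incident to $D$ belong to $F$.*

*Proof.* The forest $T-D$ has at most $d+1$ components. Contract them in $H-D$, take a path from the component of $i$ to that of $j$, and expand it using tree paths. The result is an $i,j$-path of $H-D$ with at most $(d+1)h+d\le M$ edges outside $F$.

These edges have at most $2M$ ends, none in $D$. With probability at least $1/2$, none of the ends is marked, and the path remains. Independently, all of $D$ is marked with probability at least $(4M)^{-b}$. □

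### 3.2. A Preserver with a Low-Degree Spanning Tree

A graph need not have a spanning tree of low degree. We show that it acquires one after redundant parts are discarded. The counting step adapts a sampling argument of Bodwin and Patel (2019).

**Lemma 3.** *Given a connected graph containing $i$ and $j$, one can find in polynomial time a $b$-preserver together with a spanning tree of it of maximum degree at most $4B^2$.*

*Proof.* Apply Fact 2 to the current graph $H$, and stop if $\Delta\le4B^2$. Otherwise, we find a smaller connected $b$-preserver and repeat.

At most $|X|-1$ edges of $T$ have both ends in $X$. So the number of components of $H-X$ is at least

$$\sum_{v\in X}\deg_T(v)-2(|X|-1)\ge(\Delta-3)|X|+2.$$

More than $3B^2|X|$ of them therefore contain neither $i$ nor $j$. Call such a component $K$ *needed* if it has distinct neighbors $u_K,v_K\in X$ that can be disconnected in $H-K$ by deleting a set $Z_K$ of at most $b$ other vertices. This can be tested with maximum flows.

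If $K$ is not needed, then $H-K$ is a connected $b$-preserver. Indeed, suppose a path with both ends outside $K$ avoids a set $D$ of at most $b$ vertices. Each passage of the path through $K$ joins two distinct neighbors of $K$, and it can be replaced by a path in $H-K-D$.

It remains to show that the number $N$ of needed components is at most $3B^2|X|$. Call the vertices of $X$ and the components of $H-X$ *objects*. Select each object independently with probability $p=1/B$. Call a needed component $K$ *good* if $K$, $u_K$, and $v_K$ are selected and no object meeting $Z_K$ is selected. At most $b$ objects meet $Z_K$, and they differ from the first three. So $K$ is good with probability at least $p^3(1-p)^b\ge p^3/3$.

Form a multigraph on the selected vertices of $X$, with an edge $u_Kv_K$ for each good $K$. It is a forest. Otherwise, the rest of a cycle through the edge of some $K$ would connect $u_K$ to $v_K$ in $H-K$ using only selected objects, and hence avoiding $Z_K$. Taking expectations gives $Np^3/3\le p|X|$, as required. □

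### 3.3. A Preserver with a Shallow Spanning Tree

The next lemma is a variant of the degree bound for fault-tolerant reachability subgraphs of Baswana et al. (2018). We include a proof.

**Lemma 4.** *In time $4^bn^{O(1)}$, one can remove edges from a graph $H$ to obtain a $b$-preserver in which every vertex other than $i$ and $j$ has degree at most $2^{3b+4}$.*

*Proof.* For $v\notin\{i,j\}$, let $A(v)$ consist of $i$, $j$, and all vertices in important $i,v$-cuts or $j,v$-cuts of size at most $b+1$. By Fact 3,

$$|A(v)|\le2+2(b+1)4^{b+1}\le2^{3b+4}.$$

We claim that removing an edge $va$ with $a\notin A(v)$ yields a $b$-preserver. The lemma follows by removing such edges one at a time, recomputing the sets after each removal.

Suppose instead that $H$ survives a deletion set $D$, but every $i,j$-path in $H-D$ uses $va$. Take one such path $P$, and let $r\in\{i,j\}$ be the end from which $P$ reaches $a$ before $v$. Then $a$ is the only neighbor of $v$ in the component of $r$ in $H-D-v$, since another would allow us to bypass $va$.

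As $a\notin\{i,j\}$, the set $D\cup\{a\}$ is an $r,v$-cut. Its $r$-side contains the vertex that precedes $a$ on $P$. Hence so does the $r$-side of some important $r,v$-cut $S$ of size at most $b+1$. Now $a$ is adjacent both to the $r$-side of $S$ and to $v$. Therefore $a\in S\subseteq A(v)$, a contradiction. □

**Lemma 5.** *Given a connected graph $H$ containing $i$ and $j$, one can find in time $4^bn^{O(1)}$ a $b$-preserver, a spanning tree $T$ of it, and a set $F\subseteq E(T)$ such that:*

1. *$F$ contains an $i,j$-path and has maximum degree at most two;*
2. *each path of $T$ has fewer than $6B^2$ edges outside $F$.*

*Proof.* We grow trees $T_0\subseteq\dots\subseteq T_b$ with vertex sets $U_q$ so that $H[U_q]$ is a $q$-preserver of $H$. Let $T_0$ be an $i,j$-path, and put its edges in $F$.

Given $T_{q-1}$, contract each component $K$ of $H-U_{q-1}$ to a vertex $z_K$, merging parallel edges. Apply Lemma 4 to the contracted graph, and call the result $H^*$. In $H^*$, each $z_K$ has at most $2^{3b+4}$ neighbors, all in $U_{q-1}$. Ignore $K$ if there are none.

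Otherwise, for each of these neighbors choose an adjacent vertex of $K$. Root a spanning tree of $H[K]$ at one chosen vertex, and let $T_K$ be the union of its paths from the root to the chosen vertices. Attach the root to $U_{q-1}$ by one edge. Doing this for every $K$ gives $T_q$.

To see that $H[U_q]$ is a $q$-preserver, suppose that $H$ survives $D$ with $|D|\le q$. In the first case, $|D\cap U_{q-1}|\le q-1$. Then $H[U_{q-1}]$ survives $D\cap U_{q-1}$ by induction, and thus survives $D$. In the other case, $D\subseteq U_{q-1}$. The contracted graph then survives $D$, and so does $H^*$. In an $i,j$-path of $H^*-D$, replace each $z_K$ by a path through $T_K$. This gives an $i,j$-path in $H[U_q]-D$.

We complete $F$ by the heavy path rule of Sleator and Tarjan (1983). For each vertex that has children in some $T_K$, add to $F$ its edge to a child with the most leaves of $T_K$ below it. The attaching edges stay outside $F$, so property 1 holds.

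Descending an edge of $T_K$ outside $F$ at least halves the number of leaves below. Since $T_K$ has at most $2^{3b+4}$ leaves, a path from its root has at most $3b+4$ such edges. In $T:=T_b$, the path from any vertex to $T_0$ climbs through at most $b$ of the trees $T_K$ and their attaching edges. So every path of $T$ has at most $2b(3b+5)<6B^2$ edges outside $F$. □

### 3.4. The Sampler

**Algorithm 1** SamplePath$(G,i,j,b)$

1. Apply Lemma 3 to the component of $G$ containing $i$ and $j$, obtaining a preserver $G'$ and tree $T'$.
2. $H'\leftarrow\mathrm{Trim}(G',E(T'),4B^3)$.
3. Apply Lemma 5 to $H'$, obtaining a preserver $G''$, tree $T''$, and edge set $F$.
4. $H''\leftarrow\mathrm{Trim}(G'',F,24B^5)$.
5. Return an $i,j$-path contained in a uniformly random join of $H''$.

*Proof of Theorem 1.* The graph $H'$ contains $T'$, and $H''$ contains $F$, so the algorithm always returns a path. The running time follows from the lemmas. Fix a deletion set $D$ that $G$ survives. Then $G'$ survives it too.

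Apply Lemma 2 to step 2 with $h=0$ and $d=4bB^2<4B^3$. With probability at least $\frac12(16B^3)^{-b}$, the graph $H'$ survives $D$ and each vertex of $D$ has degree at most $4B^2$ in $H'$. Condition on any such outcome.

Now $G''$ survives $D$. Since $T''$ is a subgraph of $H'$, the same value of $d$ is valid for $T''$. Apply Lemma 2 to step 4 with $h=6B^2-1$. With probability at least $\frac12(96B^5)^{-b}$, the graph $H''$ survives $D$ and each vertex of $D$ has degree at most two in it. By Lemma 1, the returned path avoids $D$ with overall probability at least

$$\tfrac14\,(16B^3\cdot96B^5\cdot2)^{-b}\ge(4B)^{-8b}.\qquad\square$$

The lower bound in the next theorem is the argument of Kleitman and Spencer (1973) for independent families of sets.

**Theorem 2.** *If $k=\infty$, then*

$$\kappa_b\le\big\lceil(b+1)(4b+4)^{8b}\ln n\big\rceil.$$

*For $b\ge2$ and every even $n\ge2b+2$, some $n$-vertex graph has $\kappa_b\ge2^{b-2}\log_2(n/2-b+1)$.*

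*Proof.* Run Algorithm 1 independently the stated number of times. A deletion set that $G$ survives meets all of the sampled paths with probability at most $n^{-(b+1)}$. There are at most $n^b$ deletion sets. Shrinking each path to a minimal connector therefore gives a sufficient family with probability at least $1-1/n$.

For the lower bound, take the layered graph from Section 1 with $L=n/2-1$. Its minimal connectors choose one vertex per layer, so they correspond to strings in $\{0,1\}^L$. A deletion set can force the choices in any $b$ layers. Hence a sufficient family shows every pattern on every $b$ coordinates.

Fix one of the $2^{b-2}$ patterns on the first $b-2$ coordinates, and write the strings having this pattern as the rows of a matrix. Its last $L-b+2$ columns must be pairwise distinct. So it has at least $\log_2(L-b+2)$ rows. □

## 4. Connectors with a Distance Threshold

A finite threshold leaves fewer connectors, but many more of them may be needed.

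**Proposition 2.** *Under hop-based distances, $\kappa_b\le\binom{k-1+b}{b}$. For every $k\ge3b$, some graph with maximum degree at most four and fewer than $3k$ vertices has $\kappa_b\ge\binom{k-2b}{b}$.*

*Proof.* In a smallest sufficient family, each member $C_t$ has a deletion set $D_t$ that is disjoint from $C_t$ and meets every other member. Since $|C_t\setminus\{i,j\}|\le k-1$, Fact 1 gives the upper bound.

For the lower bound, let $L=k-b-1$ and take a path $i=v_0,v_1,\dots,v_{L+1}=j$. For each $t\in[L]$, add a three-edge *bypass* from $v_{t-1}$ to $v_{t+1}$ through two new vertices. An $i,j$-path that avoids $v_t$ must use the $t$-th bypass. A path that uses $r$ bypasses has length at least $L+1+r$. So every connector omits at most $b$ of the vertices $v_t$.

There are $\binom{L-b+1}{b}=\binom{k-2b}{b}$ ways to delete $b$ pairwise nonconsecutive vertices among $v_1,\dots,v_L$. Each leaves a path of length $k$, and no connector is disjoint from two of these deletion sets. □

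For example, with $k=3$ and $b=5$, at most 21 connector inequalities per pair are needed in any graph.

**Proposition 3.** *Let $1\le b\le(n-2)/2$. Over all edge-weighted $n$-vertex graphs and all thresholds, the maximum of $\kappa_b$ and the maximum of $\sigma_b$ both equal $\binom{n-2}{b}$.*

*Proof.* One connector for each maximal nonseparating deletion set gives a sufficient family. These deletion sets form an antichain, as do the minimal separators. By the LYM inequality, an antichain of sets of size at most $b$ on $n-2\ge2b$ elements has at most $\binom{n-2}{b}$ members.

For tightness, take the complete graph on $i=v_0,\dots,v_{n-1}=j$, and give edge $v_pv_q$ weight $2|p-q|-1$. An $i,j$-path with $r$ edges has length at least $2(n-1)-r$, with equality if its indices increase. Hence

$$\operatorname{dist}_{G-D}(i,j)=n-1+|D|\qquad\text{for all }D\subseteq V\setminus\{i,j\}.$$

If $k=n-1+b$, the minimal connectors are the complements of the $b$-subsets of $V\setminus\{i,j\}$, and all are needed. If $k=n-2+b$, these $b$-subsets are the nontrivial minimal separators. □

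One might hope to do better with other inequalities in the same variables. A midpoint argument of the kind used by Jeroslow (1975) shows that the exponent must still grow with $b$.

**Proposition 4.** *Let $b\ge2$, $r=\lfloor b/2\rfloor$, and $L\ge1$. There is a hop-based instance with $2r(L+2)$ vertices and maximum degree three with the following property. Any linear system in $(x,y)$ that has the same binary solutions as the budget constraint and constraints (1) has at least $L^{r-1}/r$ inequalities.*

*Proof.* A *ladder* consists of paths $p_0,\dots,p_{L+1}$ and $q_0,\dots,q_{L+1}$ and all rungs $p_tq_t$. Chain $r$ ladders by joining $q_{L+1}$ of each to $p_0$ of the next. Let $i$ be the first $p_0$, let $j$ be the last $q_{L+1}$, and let $k=\operatorname{dist}_G(i,j)$. A path of length $k$ crosses one rung of each ladder and never moves backward.

For $u,v\in[L]^r$, define a point $z(u,v)$ as follows. Delete $p_{u_s+1}$ and $q_{v_s-1}$ from ladder $s$, for each $s$. Set $x_{\{i,j\}}=0$, and set all other $x$ variables to one. A short path can use rung $t$ of ladder $s$ exactly when $v_s\le t\le u_s$. So $z(u,v)$ is infeasible exactly when $v\le u$ componentwise.

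Some set of at least $L^{r-1}/r$ vectors in $[L]^r$ has a common coordinate sum. Distinct vectors $u,u'$ in this set are incomparable. Thus $z(u,u')$ and $z(u',u)$ are feasible, while $z(u,u)$ and $z(u',u')$ are not. Since

$$z(u,u)+z(u',u')=z(u,u')+z(u',u),$$

no valid inequality cuts off both infeasible points. □

**Remark 1.** Theorems 1 and 2 fail for directed graphs. In a single ladder, direct both paths forward and each rung from $p_t$ to $q_t$. Every directed $i,j$-path uses one rung, and two deletions can force any of $L$ rungs.

## 5. Separators

The budget saves less for constraints (2). Under hop-based distances with $k\ge2$, every nontrivial minimal separator of size at most $b$ is found by branching, to depth at most $b$, on the interior vertices of a remaining short path. So $\sigma_b\le(k-1)^b$, and $b$ internally disjoint paths of length $k$ attain this bound. Using longer paths shows that $\sigma_b$ can reach $\lfloor(n-2)/b\rfloor^b$ when $k=\infty$.

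With an unrestricted budget, every minimal separator is needed. By Proposition 3 and Sperner's theorem, the worst-case number under edge weights is $\Theta(2^n/\sqrt n)$. Under hop-based distances it is exponentially smaller.

**Theorem 3.** *Under hop-based distances, for every $k$, a pair has at most $1.96^n$ nontrivial minimal separators.*

*Proof.* Let $S$ be a nontrivial minimal separator. Run breadth-first search from $i$ with a fixed tie-breaking rule. When a vertex $v$ leaves the queue, it is *processed*: let $U$ be its set of undiscovered neighbors, and ask whether $v$ is *in* or *out* of $S$. If it is out, the vertices of $U$ are discovered and queued. If it is in, they remain undiscovered.

By minimality, each $v\in S$ lies on an $i,j$-path of length at most $k$ that meets $S$ only in $v$. So $v$ is eventually processed, and the answers determine $S$. Let $w\notin S$ follow $v$ on this path. If $w$ were already discovered when $v$ is processed, its depth would exceed that of $v$ by at most one. We could then reach $w$ without $v$ and obtain a walk of length at most $k$ from $i$ to $j$ in $G-S$. Therefore,

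$$\text{if }v\in S,\text{ then }U\text{ contains a vertex outside }S.\tag{3}$$

We record some of these conditions. Suppose the answer is "in," $|U|\in\{1,2\}$, and no vertex of $U$ is flagged. Then we permanently *flag* the vertices of $U$ and make $U$ a *pending set*. Pending sets are thus disjoint. When a member of a pending set is processed, the answer "out" discards the set, and the answer "in" removes that member.

Consider the decision tree of all answer sequences in which "in" is forbidden when $U=\emptyset$ or when $v$ is the only member of a pending set. By (3), each $S$ gives a different leaf.

Give a node of this tree the weight $\Phi=\lambda^{n_1}\alpha^{n_2}\beta^{n_3}\gamma_1^{m_1}\gamma_2^{m_2}$. Here $n_1$ counts unprocessed vertices, $n_2$ counts undiscovered vertices, $n_3$ counts flagged undiscovered vertices, and $m_s$ counts pending sets of size $s$. The constants are

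$$\lambda=1.865,\quad\alpha=1.05,\quad\beta=1.11,\quad\gamma_1=0.54,\quad\gamma_2=0.76.$$

Pending sets consist of unprocessed vertices, and $\lambda\gamma_2>\lambda\gamma_1>1$. So every node has $\Phi\ge1$.

The changes made to $U$ multiply $\Phi$ by a factor $\rho_0$ after the answer "out" and by a factor $\rho_1$ after the answer "in." These factors are as follows.

| Case | $\rho_0$ | $\rho_1$ |
|---|---|---|
| $U$ is empty | $1$ | $0$ (forbidden) |
| $U$ is one unflagged vertex | $\alpha^{-1}\le0.953$ | $\beta\gamma_1\le0.600$ |
| $U$ is two unflagged vertices | $\alpha^{-2}\le0.908$ | $\beta^2\gamma_2\le0.937$ |
| otherwise | $\le\max\{\alpha^{-3},(\alpha\beta)^{-1}\}\le0.864$ | $1$ |

The total weight of a node's children, divided by its own weight, is

$$\frac{\rho_0+\rho_1}{\lambda},\qquad\frac{\rho_0}{\lambda\gamma_1},\qquad\text{or}\qquad\frac{\rho_0+\gamma_1\rho_1}{\lambda\gamma_2},$$

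according as $v$ is in no pending set, one of size one, or one of size two. By the table, the numerators are at most $1.864$, $1$, and $1.414$. The denominators are $1.865$, $1.0071$, and $1.4174$. Each ratio is therefore at most one. The number of leaves is then at most the weight of the root, which is below $(\lambda\alpha)^n<1.96^n$. □

## 6. Conclusion and Future Work

For a fixed budget $b\ge2$, the number of connector inequalities needed per pair is not monotone in the threshold. It is bounded when $k$ is a fixed number of hops, can reach $\Theta(n^b)$ when $k$ is proportional to $n$, and is $O(\log n)$ once every path is short.

Two gaps remain. The best possible avoidance probability in Theorem 1 lies between $(4b+4)^{-8b}$ and the value $2^{-b}$ forced by the layered graph. The worst-case number of minimal separators under hop-based distances lies between $\Omega(3^{n/3})$, attained by disjoint paths of length four, and $O(1.96^n)$. Our constants are large and we have run no experiments, so the effect of small sufficient families on branch-and-cut is also open.
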